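# Aggregated Values of Convex Programs with Unknown Constraints: Inference without a Margin Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many covariate-assisted bounds are averages of the optimal value of a convex program whose coefficients are regression functions. Existing inference theory for these bounds relies on a known constraint matrix or on a finite set of candidate solutions. This paper allows the objective, the constraint matrix and the right-hand side all to be estimated. Suppose the multipliers are bounded and the unknown coefficients have a bounded joint density with bounded support. Then the saddle-point estimator of Semenova (2023) has bias $O(\rho^2)$, where $\rho$ is the first-stage error. The constant is explicit and does not depend on the number of decision variables, which may be infinite. No margin, uniqueness, nondegeneracy or curvature condition is imposed. The resulting rate $N^{-1/2}+\rho^2$ is minimax for a black-box first stage. For arbitrary distributions, the paper identifies the quantity that determines whether root-$N$ estimation is possible. An extension allows exponentially many constraints.

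## 1 Introduction

Bounds on partially identified parameters are often values of linear programs. With covariates, one solves a program for each covariate value and averages:
$$\psi_0=\mathbb E\,\min_{t\in T}\{q't:\ A(X)t=b(X)\}.\tag{1.1}$$
In an important class of applications, such as the labor supply bounds of Kline and Tartari (2016), both $A(x)=\mathbb E[\mathbf A\mid X=x]$ and $b(x)=\mathbb E[\mathbf b\mid X=x]$ are unknown. Semenova (2023) proposed solving the fitted program and evaluating the observed Lagrangian at the fitted primal and dual solutions:
$$\widehat\psi=N^{-1}\sum_{i=1}^N\Big[q'\widehat t(X_i)+\widehat\kappa(X_i)'\big(\mathbf b_i-\mathbf A_i\widehat t(X_i)\big)\Big].\tag{1.2}$$
Her thesis is that averaging over $X$ smooths out the irregularity of optimal values, so that any first stage with error $\rho=o(N^{-1/4})$ yields Gaussian inference.

If $A$ is known, the dual solution takes finitely many values. Estimation errors then matter only when $b(X)$ is near one of finitely many hyperplanes, and a margin assumption makes this rare.

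If $A(x)$ is unknown, that reasoning breaks down. The solution moves continuously, and it moves arbitrarily fast when the optimal basis is nearly singular. The value is neither convex nor concave in the coefficients. Theorem 4.1 of Semenova (2023) works with the smallest gap between an optimal and a suboptimal index, but that gap is zero when the index ranges over a continuum, as it does in a Lagrangian.

The main result of this paper (Theorem 3.2) proves the thesis for programs with unknown constraints. If the $n$ unknown coefficients have a joint density, then after a normalization
$$|\text{bias of }\widehat\psi|\le 2100\,n^{3/2}\,(H/\lambda)\,\rho^2,\tag{1.3}$$
where $H/\lambda$ depends only on that density. The bound is uniform over all convex objectives and all compact convex sets $T$, of finite or infinite dimension. The objective may be fixed, the matrix may be highly structured, and the solution need not be unique. The order $\rho^2$ cannot be improved by any black-box procedure, as long as the value is not affine in the coefficients.

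Two further results complete the picture. Theorem 3.1 defines a margin function for arbitrary index sets and shows that it governs both the error of (1.2) and the minimax risk, at every continuous covariate distribution. Theorems 4.1 and 4.2 treat Gaussian heterogeneity in the linear coefficients. They cover nonparametric convex constraints, and linear programs whose numbers of variables and constraints are both exponential in a power of $N$.

**Covariate-assisted bounds and linear programs.** Oracle results for a finite minimum under the margin condition of Mammen and Tsybakov (1999) appear in Luedtke and van der Laan (2016), Semenova (2023) and Levis et al. (2025). Semenova (2024) notes that the gap condition confines the theory to finite index sets. The closest later papers both keep the constraint matrix known. Khandamiryan and Semenova (2026) estimate the right-hand side. Ben-Michael (2025) also estimates the objective, in fixed dimension, under two margin conditions and a uniqueness or nondegeneracy condition. Ji et al. (2023) obtain valid one-sided inference from weak duality, which requires a known dual feasible set. For programs without covariate aggregation, see Fang et al. (2023), Cho and Russell (2024) and Budanova and Mbakop (2026). The black-box minimax criterion used here is due to Balakrishnan et al. (2023).

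**Monotone operators and smoothed analysis.** The proof of (1.3) uses the parametrization of monotone graphs by Minty (1962); see also Poliquin and Rockafellar (1996) and Alberti and Ambrosio (1999). Carlier et al. (2024) bound the integrated local oscillation of the gradient of a convex function, which corresponds to known $A$. With unknown $A$ the relevant map is not monotone. The key observation here is that it is nearly monotone in the space of unknown coefficients, whatever the dimension of $T$. Areces et al. (2026) study random tilts of monotone operators. Anagnostides and Sandholm (2024) give polynomial smoothed bounds for games with every payoff perturbed. Section 4 borrows the link between divergence and Gaussian width used by Eldan (2018) and the sampling argument of Lipton and Young (1994).

Section 2 gives the framework and examples. Section 3 states the main results, and Section 4 the extensions. All proofs are in the Appendix.

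## 2 Set-Up

**Notation and Definitions.** The data $W_1,\dots,W_N$ are i.i.d. and include a covariate $X$ with values in a standard Borel space. Let $T$ and $\mathcal K$ be compact metric spaces, and write $z=(t,\kappa)\in Z=T\times\mathcal K$. For a continuous function $s$ on $Z$, let $v(s)=\min_t\max_\kappa s(t,\kappa)$. Let $\mathrm{Sad}(s)$ be its set of saddle points, that is, of pairs $(t,\kappa)$ with
$$s(t,\kappa')\le s(t,\kappa)\le s(t',\kappa)\quad\text{for all }t',\kappa'.$$
An observed signal $g_z(W)$ has regression function $s_x(z)=\mathbb E[g_z(W)\mid X=x]$. Both are continuous in $z$, and $s_x$ has a saddle point $z_0(x)$, chosen measurably. The target and the oracle variance are
$$\psi_0=\mathbb E\,v(s_X),\qquad V_\psi=\mathrm{Var}\big(g_{z_0(X)}(W)\big).$$
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $B(y,r)$ is a closed ball.

### 2.1 Motivating Examples

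**Example 2.1. Convex programs with unknown coefficients.** Let $T$ be a compact, convex, metrizable subset of a locally convex space. For $y=(\theta,b)\in\mathbb R^m\times\mathbb R^k$, consider
$$\min_{t\in T}\ q(t)+\theta'c(t)\quad\text{subject to}\quad a_0(t)+a(t)'\theta=b.\tag{2.1}$$
Here $q$ is continuous and convex. The maps $c(t)\in\mathbb R^m$, $a_0(t)\in\mathbb R^k$ and $a(t)\in\mathbb R^{m\times k}$ are continuous and affine. All four are known. The $n=m+k$ unknown coefficients are $y_0(x)=\mathbb E[\mathbf S\mid X=x]$ for an observed vector $\mathbf S$. The Lagrangian is
$$L_y(z)=q(t)-\kappa'a_0(t)+\theta'\ell(z)+b'\kappa,\qquad \ell(z)=c(t)-a(t)\kappa .$$
Thus $s_x=L_{y_0(x)}$ and $g_z(W)=L_{\mathbf S}(z)$.

Multipliers range over a compact convex set $\mathcal K\subset\mathbb R^k$. Sign restrictions on $\mathcal K$ give inequality constraints. Rescaling the objective and $\theta$ gives the normalization
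$$|\kappa|\le1,\qquad |c(t)|+\|a(t)\|\le1 .\tag{2.2}$$
The number $v(L_y)$ is always a lower bound on (2.1), and equals it whenever the program has a multiplier in $\mathcal K$. A saddle point exists even if the fitted program is infeasible.

**Example 2.2. Transition probabilities.** Let $p^0(x)$ and $p^1(x)$ be the outcome distributions under control and treatment. Let $T$ be the set of transition matrices allowed by economic theory, as in Kline and Tartari (2016). The constraints are $\sum_r p^0_r(x)t_{rs}=p^1_s(x)$. After dropping one redundant coordinate from each vector, this is (2.1) with $\theta=p^0$ and $b=p^1$.

**Example 2.3. A continuum of latent types.** Let $T$ be the set of distributions on a compact type space, as in Honoré and Tamer (2006), with choice probabilities continuous in the type. Suppose choices are misreported with probabilities $\theta(x)$ that are estimated from validation data. Reported shares are affine in $t$ and in $\theta$, so this is (2.1) with an infinite-dimensional $T$.

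### 2.2 The estimator and the margin function

**Definition 1** (Saddle-point estimator; Semenova, 2023). Split the sample into a fixed number of folds. For each $i$, fit $\widehat s$ on the folds not containing $i$, and let $\widehat z(x)$ be a measurable choice of saddle point of $\widehat s_x$. Let $\widehat\psi$ and $\widehat V$ be the sample mean and variance of $g_{\widehat z(X_i)}(W_i)$.

First-stage errors are measured by a closed, convex, symmetric set $\mathcal U$ of continuous functions on $Z$, each bounded by $3$ in absolute value. In Example 2.1,
$$\mathcal U=\{\theta'\ell(z)+b'\kappa:\ |(\theta,b)|\le1\}.$$

**Definition 2** (Margin function). Let $d(z,z')=\sup_{u\in\mathcal U}|u(z)-u(z')|$. Let $\omega(s,\rho)$ be the $d$-diameter of $\bigcup_{u\in\rho\mathcal U}\mathrm{Sad}(s+u)$. The margin function is
$$M(\rho)=\mathbb E\,\omega(s_X,\rho).$$

The integrand is universally measurable, since its upper level sets are projections of Borel sets.

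For a finite minimum, take $\mathcal K$ to be a point and $\mathcal U$ the sup-norm unit ball. Then $M(\rho)$ is twice the probability that the two smallest regression functions are within $2\rho$ of each other. The usual margin assumption says that $M(\rho)=O(\rho)$.

## 3 Main Result

### 3.1 Assumptions and a characterization

**ASSUMPTION 3.1** (First-stage rate). For some $\rho_N\le1$, with probability tending to one, $\widehat s_{X_i}-s_{X_i}\in\rho_N\mathcal U$ for all $i$.

**ASSUMPTION 3.2** (Unknown right-hand side). For every $u\in\mathcal U$ and $t'\in T$, the function $(t,\kappa)\mapsto u(t',\kappa)$ belongs to $2\mathcal U$ up to an additive constant.

This condition says that a constraint with unknown coefficients also has an unknown right-hand side. It holds in Example 2.1 by (2.2), and in Section 4. By symmetry one may freeze $\kappa$ instead of $t$, so it places no restriction on pure minimization problems.

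**ASSUMPTION 3.3** (Second moments). Let $e_z=g_z(W)-s_X(z)$. For all $z,z'$,
$$\mathbb E[e_z^2\mid X]\le\bar B,\qquad \mathbb E[(e_z-e_{z'})^2\mid X]\le\bar B\,d(z,z'),\qquad \mathrm{Var}\,v(s_X)\le\bar B .$$

In Example 2.1 the first two bounds hold if $\mathrm{Var}(\mathbf S\mid X)$ is bounded in operator norm.

For $\rho\le1$, let $\mathcal P(\rho)$ be the set of laws of $(X,g)$ that have the given covariate distribution, have regression function in $s_x+\rho\mathcal U$ for all $x$, and obey Assumption 3.3 with constant $2\bar B+18$. Define the black-box risk
$$R_N(\rho)=\inf_{\widetilde\psi}\sup_{P\in\mathcal P(\rho)}\mathbb E_P|\widetilde\psi-\psi_0(P)| .$$
Here $s_x$ plays the role of a first stage with known accuracy $\rho$, and the infimum is over all estimators.

**Theorem 3.1** (The margin function determines the rate). *Suppose Assumptions 3.2 and 3.3 hold.*

*(1) Under Assumption 3.1,*
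$$\widehat\psi-N^{-1}\sum_{i=1}^N g_{z_0(X_i)}(W_i)=O_P\Big(\rho_NM(\rho_N)+\sqrt{M(\rho_N)/N}\Big).$$
*If $V_\psi>0$, $M(\rho_N)\to0$ and $\sqrt N\rho_NM(\rho_N)\to0$, then*
$$\sqrt N(\widehat\psi-\psi_0)/\widehat V^{1/2}\Rightarrow N(0,1).\tag{3.1}$$

*(2) If $X$ is nonatomic and every function in $s_x+\rho\mathcal U$ has a saddle point, then*
$$\tfrac1{144}\,\rho M(\rho/2)\le R_N(\rho)\le3\rho M(\rho)+CN^{-1/2},$$
*where $C$ depends only on $\bar B$.*

Here and below, the distribution and the index sets may change with $N$. In that case (3.1) requires that $\bar B$ be fixed, that $V_\psi$ stay away from zero, and that the squared centered oracle scores be uniformly integrable.

Up to a factor of two in the radius, part (2) shows that root-$N$ estimation is possible if and only if $\rho M(\rho)=O(N^{-1/2})$. The saddle-point estimator attains the upper bound without knowing $\rho$ or $M$.

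### 3.2 Convex programs with unknown constraints

**ASSUMPTION 3.4** (Density). The vector $Y=y_0(X)\in\mathbb R^n$ has a density $f$, and for some $\lambda>0$,
$$H:=\int\sup_{|h|<\lambda}f(y+h)\,dy<\infty .$$

Every bounded density with bounded support qualifies. If $f$ is at most $C$ times the uniform density on a cube of side $\sigma$, then $H\le Ce^2$ for $\lambda=\sigma/n$. Adding an independent random vector to $Y$ does not increase $H$.

**Theorem 3.2** (Inference without a margin assumption). *Consider Example 2.1 under Assumption 3.4, and let $\Lambda=700\,n^{3/2}H/\lambda$.*

*(1) For every $\rho>0$, $\ M(\rho)\le\Lambda\rho$.*

*(2) Suppose Assumptions 3.1 and 3.3 hold, $V_\psi>0$, $\Lambda\rho_N\to0$ and $\Lambda\rho_N^2=o(N^{-1/2})$. Then (3.1) holds. For a fixed distribution, $\rho_N=o(N^{-1/4})$ suffices.*

*(3) Suppose Assumption 3.3 holds and $f$ is bounded away from zero on an open ball on which $y\mapsto v(L_y)$ is not affine. Let $\mathcal P^*(\rho)$ consist of the laws of $(X,\mathbf S)$ whose regression function is uniformly within $\rho$ of $y_0$ and which obey Assumptions 3.3 and 3.4 with constants at most $2\bar B+18$ and $3H$. Then, for all $N$ and all small $\rho$,*
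$$\inf_{\widetilde\psi}\sup_{P\in\mathcal P^*(\rho)}\mathbb E_P|\widetilde\psi-\psi_0(P)|\asymp N^{-1/2}+\rho^2,$$
*with constants independent of $N$ and $\rho$. The saddle-point estimator attains this rate.*

The constant $\Lambda$ involves neither $T$ nor $q$ nor $a_0$. In particular, it does not depend on the number of vertices or on the conditioning of any basis. Letting $\rho\downarrow0$ in part (1) shows that all saddle points give the same score almost surely, even when the primal solution is not unique.

The idea of the proof is geometric. The pairs (coefficients, slope of the value) form an $n$-dimensional Lipschitz surface. If the slope varies widely over a small ball of coefficients, the surface has a long connected piece above that ball. Such a piece occupies a large volume. The total volume is controlled, so this can happen over few balls.

Assumption 3.4 needs rich covariates: if $y_0$ is Lipschitz, $X$ must have at least $n$ continuous coordinates. Without the assumption, the conclusion still holds generically.

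**Corollary 3.1** (Arbitrary covariates). *In Example 2.1, let $y_0(X)$ have any distribution. For Lebesgue-almost every $h\in\mathbb R^n$, the program with coefficients $y_0(x)+h$ satisfies $M(\rho)=O(\rho)$.*

**Remark 3.1** (Distance to degeneracy is not enough). Let $s_x(t,\kappa)=xt\kappa$ on $[-1,1]^2$, let $X$ be uniform on $[0,1]$, and let $\mathcal U=\{\theta t+b\kappa:\theta^2+b^2\le1\}$. The distance from singularity is $X$, which has a bounded density. However, an interior perturbed saddle point equals $(-b/x,-\theta/x)$. Hence $\omega(s_x,\rho)\asymp\min(1,\rho/x)$ and $M(\rho)\asymp\rho\log(1/\rho)$. By Theorem 3.1(2), the rate $o(N^{-1/4})$ does not guarantee root-$N$ estimation here. Theorem 3.2 therefore cannot be deduced from a linear tail bound on the distance to degeneracy.

## 4 Extensions

This section removes the polynomial dependence on the number of unknown coefficients when the linear terms contain a Gaussian component. Such a component arises, for example, when each cost and each endowment is shifted by its own independent normal covariate. Below, $C$ is an absolute constant.

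### 4.1 Generic optimization problem

Let $T\subset\mathbb R^p$ and $\mathcal K\subset\mathbb R^k$ be compact and convex. Let $\mathcal U$ consist of all $1$-Lipschitz functions bounded by $3$, so that the constraints may be estimated nonparametrically in $t$. The Gaussian width of $Z$ is $w(Z)=\mathbb E\max_{z\in Z}\xi'z$, where $\xi\sim N(0,I)$.

**Theorem 4.1** (Dimension-free margin bound). *Suppose $s_x(z)=\bar s_x(z)+\sigma\xi(x)'z$, where $\bar s_x$ is convex in $t$ and concave in $\kappa$, and $\xi(X)\sim N(0,I)$ is independent of $\bar s_X$. Then*
$$M(\rho)\le C\,w(Z)\,\rho/\sigma .$$

### 4.2 Linear programs with many constraints

Let $T$ be the probability simplex in $\mathbb R^p$. Let $\mathcal K$ be either the probability simplex in $\mathbb R^k$ or the set $\{\kappa\ge0:\sum_i\kappa_i\le1\}$. Consider
$$s_x(z)=q(x)'t+\kappa'\big(b(x)-A(x)t\big),\qquad |A_{ij}(x)|\le1 .$$
Let $\mathcal U$ consist of the functions of this form with all coefficients in $[-1,1]$. Then $\rho_N$ bounds the largest *entrywise* first-stage error. The first two bounds of Assumption 3.3 hold if each entry's signal has bounded conditional variance.

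**Theorem 4.2** (Exponentially large programs). *Suppose $(q(X),b(X))=(\bar q(X),\bar b(X))+\sigma\xi(X)$, where $0<\sigma\le1$ and $\xi(X)\sim N(0,I)$ is independent of $(A(X),\bar q(X),\bar b(X))$. Then, for $0<\rho\le1/2$,*
$$M(\rho)\le C\,\sigma^{-3}\,\rho\,\log^{7/2}\!\big((p+k)/\rho\big).$$

For fixed $\sigma$ and $\rho_N=N^{-\gamma}$ with $1/4<\gamma\le1/2$, the rate conditions of Theorem 3.1 hold whenever $\log(p+k)=o(N^{(4\gamma-1)/7})$. Theorem 4.2 plays the role for saddle points that Gaussian anti-concentration (Chernozhukov et al., 2015) plays for maxima. I do not claim that the powers of $\sigma$ and of the logarithm, or the power of $n$ in Theorem 3.2, are optimal.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

Define
$$\Delta(s,r)=\sup\big\{v(s+u_1)+v(s+u_2)-v(s+u_3)-v(s+u_4):\ u_j\in r\mathcal U,\ u_1+u_2=u_3+u_4\big\}.$$

**Lemma A.1.** *Suppose Assumption 3.2 holds.*

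*(a) If $z\in\mathrm{Sad}(s)$, $\widehat z\in\mathrm{Sad}(s+u)$ and $u\in\rho\mathcal U$, then $|s(\widehat z)-v(s)|\le3\rho\,d(z,\widehat z)$.*

*(b) If every function in $s+2\rho\mathcal U$ has a saddle point, then $\rho\,\omega(s,\rho)\le9\Delta(s,2\rho)$.*

*Proof.* For $z\in\mathrm{Sad}(s)$ and $\widehat z\in\mathrm{Sad}(s+u)$, the saddle inequalities give
$$u(\widehat t,\kappa)\le v(s+u)-v(s)\le u(t,\widehat\kappa).\tag{A.1}$$

(a) By Assumption 3.2, $|u(t',\kappa)-u(t',\widehat\kappa)|\le2\rho\,d(z,\widehat z)$ for every $t'$. Also $|u(z)-u(\widehat z)|\le\rho\,d(z,\widehat z)$. So both ends of (A.1) are within $3\rho\,d(z,\widehat z)$ of $u(\widehat z)$. The claim follows from $s(\widehat z)-v(s)=v(s+u)-v(s)-u(\widehat z)$.

(b) Write $\Delta=\Delta(s,2\rho)$. Let $h\in\frac{2\rho}3\mathcal U$ depend only on $\kappa$, and let $s_1,s_2\in s+\frac{4\rho}3\mathcal U$ have saddle points $z_1,z_2$. The left side of (A.1) gives
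$$h(\kappa_1)-h(\kappa_2)\le v(s_1+h)-v(s_1)+v(s_2-h)-v(s_2)\le\Delta.\tag{A.2}$$
Now take $u\in\frac\rho3\mathcal U$, and take $s',s''\in s+\rho\mathcal U$ with saddle points $z',z''$. Let $\kappa_+$ be the second component of a saddle point of $s'+u$. Apply the right side of (A.1), and then (A.2) with $h=u(t',\cdot)$ up to a constant:
$$v(s'+u)-v(s')\le u(t',\kappa_+)\le u(z')+\Delta .$$
Likewise $v(s''-u)-v(s'')\le-u(z'')+\Delta$. The two left sides sum to at least $-\Delta$, so $u(z'')-u(z')\le3\Delta$. Take the supremum over $u$, $z'$ and $z''$. ∎

**Lemma A.2.** *Let $X$ be nonatomic and let Assumption 3.3 hold. Let $u_1,\dots,u_4$ be measurable functions of $x$ with values in $\rho\mathcal U$ and $u_1+u_2=u_3+u_4$. With $v_j=v(s_X+u_j(X))$,*
$$R_N(\rho)\ge\tfrac14\,\mathbb E[v_1+v_2-v_3-v_4].$$

*Proof.* Put $\bar u=(u_1+u_2)/2$. Partition the covariate space into $J$ cells of equal probability, and consider two priors.

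Under the first prior, each cell receives an independent uniform label $j\in\{1,2\}$. An observation is
$$\big(X,\ g(W)+u_j(X)+u_l(X)-\bar u(X)\big),$$
where $W$ has its original law, $j$ is the label of the cell containing $X$, and $l\in\{3,4\}$ is a fresh fair coin. Under the second prior, labels lie in $\{3,4\}$ and coins in $\{1,2\}$.

In both cases the regression function is $s_x+u_j(x)$. The added noise $u_l-\bar u$ is centered and lies in $\rho\mathcal U$. Since $|u|\le3$ on $\mathcal U$ and $d\le6$, every such law belongs to $\mathcal P(\rho)$.

Given that the $X_i$ fall in distinct cells, the two mixtures generate identically distributed data. Their total variation distance is therefore at most $N^2/J$. Under each prior the target has variance $O(1/J)$, and its two prior means differ by $\delta=\frac12\mathbb E[v_1+v_2-v_3-v_4]$. Hence every estimator has average risk at least $\frac{|\delta|}2(1-N^2/J)-O(J^{-1/2})$. Let $J\to\infty$. ∎

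*Proof of Theorem 3.1.* (1) Replace $\widehat z(x)$ by $z_0(x)$ wherever $\widehat s_x-s_x\notin\rho_N\mathcal U$. With probability tending to one this changes nothing. Condition on the training sample of one fold. Within that fold the differences
$$D_i=g_{\widehat z(X_i)}(W_i)-g_{z_0(X_i)}(W_i)$$
are i.i.d. By Lemma A.1(a), Assumption 3.3 and $d\le6$,
$$|\mathbb ED_i|\le3\rho_NM(\rho_N),\qquad \mathbb ED_i^2\le(\bar B+54)M(\rho_N).$$
Chebyshev's inequality, applied to each fold, gives the expansion. Also $N^{-1}\sum_iD_i^2=O_P(M(\rho_N))$, so $\widehat V/V_\psi\to1$ in probability. The central limit theorem for the oracle scores gives (3.1).

(2) For the upper bound, use $s_x$ as the first stage. By Lemma A.1(a) the bias is at most $3\rho M(\rho)$, and the variance of the score is bounded in terms of $\bar B$.

For the lower bound, note that $v$ is continuous in the sup norm and that the admissible quadruples form a separable set. So $\Delta(s_x,\rho)$ is a supremum over a fixed countable list. For each $x$, choose the first quadruple on the list that achieves at least $\Delta(s_x,\rho)/2$. Lemmas A.2 and A.1(b) give
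$$R_N(\rho)\ge\tfrac18\,\mathbb E\Delta(s_X,\rho)\ge\tfrac1{144}\,\rho M(\rho/2).\qquad∎$$

### A.2 Proofs of Theorem 3.2 and Corollary 3.1

Put $\alpha=4\sqrt n$ and $\eta=\lambda/3$. For $y=(\theta,b)$, define
$$\widetilde y=(\alpha\theta,b),\qquad F(z)=(-\ell(z)/\alpha,\ \kappa),\qquad \Gamma=\{(\widetilde y,F(z)):\ z\in\mathrm{Sad}(L_y)\}\subset\mathbb R^{2n}.$$
By (2.2), $|F|\le\sqrt2$. Also $d(z,z')\le\alpha|F(z)-F(z')|$. The sets $\mathrm{Sad}(L_y)$ are nonempty by the minimax theorem (Sion, 1958). They are convex and have closed graph in $y$.

**Step 1. Near-monotonicity.** Let $z_j\in\mathrm{Sad}(L_{y_j})$ for $j=1,2$, and let $\delta$ denote a difference between index $1$ and index $2$. The saddle inequalities give
$$L_{y_1}(t_1,\kappa_2)\le L_{y_1}(t_2,\kappa_1),\qquad L_{y_2}(t_2,\kappa_1)\le L_{y_2}(t_1,\kappa_2).$$
When these are added, $q$ and $a_0$ cancel:
$$\delta\theta'\big(\ell(t_1,\kappa_2)-\ell(t_2,\kappa_1)\big)\le\delta b'\delta\kappa.\tag{A.3}$$
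Since $\ell$ is $1$-Lipschitz in $\kappa$,
$$\delta\widetilde y'\,\delta F=-\delta\theta'\delta\ell+\delta b'\delta\kappa\ge-2|\delta\theta||\delta\kappa|\ge-(2/\alpha)|\delta\widetilde y||\delta F| .$$
Define $\zeta=\widetilde y+\eta F$ on $\Gamma$. Then
$$|\delta\zeta|^2\ge|\delta\widetilde y|^2+\eta^2|\delta F|^2-\frac{4\eta}\alpha|\delta\widetilde y||\delta F|\ge\Big(1-\frac1{2n}\Big)|\delta\widetilde y|^2+\frac{\eta^2}2|\delta F|^2.\tag{A.4}$$

**Step 2. The map $\zeta:\Gamma\to\mathbb R^n$ is a bijection.** It is injective by (A.4). For surjectivity, fix $\zeta$ and send each $z\in Z$ to $\mathrm{Sad}(L_y)$, where $\widetilde y=\zeta-\eta F(z)$. This is a closed-graph correspondence with nonempty convex values on a compact convex subset of a locally convex space. Any such correspondence has a fixed point (Glicksberg, 1952), and a fixed point gives the required element of $\Gamma$.

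Write $\widetilde y=\pi(\zeta)$ for the first component of the inverse. By (A.4), $\pi$ is Lipschitz with constant $L=(1-\frac1{2n})^{-1/2}$, and $L^n\le\sqrt2$. Moreover $|\pi(\zeta)-\zeta|\le\sqrt2\eta<\lambda/2$.

**Step 3. Instability occupies volume.** Fix $y$. Let $E=\pi^{-1}(B(\widetilde y,\alpha\rho))$, and let $D(y)$ be its diameter. By (A.4),
$$\omega(L_y,\rho)\le(\sqrt2\,\alpha/\eta)\,D(y).\tag{A.5}$$
Consider the pairs $(\widetilde y_1,z)$ with $\widetilde y_1\in B(\widetilde y,\alpha\rho)$ and $z\in\mathrm{Sad}(L_{y_1})$. They form a compact set that projects onto a ball with connected fibers, so this set is connected. Its continuous image $E$ is therefore compact and connected.

Put $r=n\alpha\rho$, and let $b_j$ be the volume of the unit ball of $\mathbb R^j$, with $b_0=1$. Take two points of $E$ at distance $D(y)$. Every hyperplane that crosses the segment between them orthogonally meets $E$. By Fubini's theorem, the $r$-neighborhood of $E$ has volume at least $b_{n-1}r^{n-1}D(y)$.

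The map $\pi$ sends this neighborhood into $B(\widetilde y,R)$, where $R=L(1+1/n)r$. Let $\mu$ be the image of Lebesgue measure under $\pi$. Then
$$b_{n-1}r^{n-1}D(y)\le\mu\big(B(\widetilde y,R)\big),\qquad R^n\le\sqrt2\,e\,r^n.\tag{A.6}$$

**Step 4. Averaging.** Let $\widetilde f$ be the density of $\widetilde Y$. If $R\le\lambda/2$, then
$$\mathbb E\,\mu(B(\widetilde Y,R))=\int\Pr\big(|\widetilde Y-\pi(\zeta)|\le R\big)\,d\zeta\le b_nR^n\int\sup_{|h|<\lambda}\widetilde f(\zeta+h)\,d\zeta\le b_nR^nH .$$
The last inequality uses $\alpha\ge1$. Combine this with (A.5), (A.6) and $b_n/b_{n-1}\le\sqrt{2\pi/n}$:
$$M(\rho)\le\frac{3\sqrt2\,\alpha}\lambda\cdot\sqrt{\frac{2\pi}n}\cdot\sqrt2\,e\,n\alpha\rho\,H=96\,e\sqrt{2\pi}\;\frac{n^{3/2}H\rho}\lambda\le\Lambda\rho .$$
If $R>\lambda/2$, then $R\le8\sqrt2\,n^{3/2}\rho$ and $H\ge1$ imply $\Lambda\rho\ge6\ge M(\rho)$. This proves part (1). Part (2) follows from Theorem 3.1(1).

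**Step 5. Sharpness.** For the upper bound in part (3), use $y_0$ as the first stage and apply part (1) and Lemma A.1(a) under each $P\in\mathcal P^*(\rho)$.

For the lower bound, write $v(y)=v(L_y)$. Since $v$ is not affine on the given ball, its distributional Hessian there is nonzero. So there are a unit vector $\mathbf e$ and a smooth function $\chi$, compactly supported in the ball, with $|\chi|\le1$ and $\int v\,\partial_{\mathbf e}^2\chi\ne0$. Put
$$\delta_\rho(y)=v(y+\rho\mathbf e)+v(y-\rho\mathbf e)-2v(y).$$
Then $\int\chi\,\delta_\rho=\rho^2\big(\int v\,\partial_{\mathbf e}^2\chi+o(1)\big)$. Hence $\mathbb E|\delta_\rho(Y)|\ge c\rho^2$ for some $c>0$ and all small $\rho$.

Apply the construction of Lemma A.2 to shifts of $\mathbf S$. Use the quadruple $(\rho\mathbf e,-\rho\mathbf e,0,0)$ where $\delta_\rho(Y)\ge0$, and $(0,0,\rho\mathbf e,-\rho\mathbf e)$ elsewhere. Under each resulting law, the coefficients have a density bounded by $f+f(\cdot-\rho\mathbf e)+f(\cdot+\rho\mathbf e)$. So the law belongs to $\mathcal P^*(\rho)$, and the minimax risk is at least $c\rho^2/4$.

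Finally, $v(Y)$ is not constant. Choose $h(X)$ with $|h|\le1$, $\mathbb Eh(X)=0$ and $\mathbb E[h(X)v(Y)]\ne0$. Reweighting the law of $X$ by $1+h/(2\sqrt N)$ stays in $\mathcal P^*(\rho)$ and moves the target by a multiple of $N^{-1/2}$. The chi-square divergence between the two $N$-sample laws is at most $e^{1/4}-1$. Le Cam's two-point bound gives the term $N^{-1/2}$. ∎

*Proof of Corollary 3.1.* Steps 1–3 do not use the density. Run them with $\lambda=1$, and define $\bar\mu(A)=\mathbb E\mu(A+\widetilde Y)$. Since $|\pi(\zeta)-\zeta|\le1$, this measure is finite on bounded sets. By (A.5) and (A.6), the shifted program satisfies
$$M(\rho)\le C_n\,\rho^{1-n}\,\bar\mu\big(B(\widetilde h,C_n\rho)\big).$$
By Lebesgue's differentiation theorem for measures, $\bar\mu(B(\widetilde h,r))=O(r^n)$ as $r\downarrow0$ for almost every $h$. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

A correspondence $F$ is monotone if $(z_1-z_2)'(y_1-y_2)\ge0$ whenever $z_j\in F(y_j)$. For a square matrix $J$, write $J^+$ and $J^-$ for its symmetric and antisymmetric parts. A smooth monotone map $G$ has $(\nabla G)^+\succeq0$, and hence $\|(\nabla G)^+\|\le\operatorname{div}G$.

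**Lemma A.3.** *Let $Z$ be a compact convex subset of a Euclidean space. Let $F$ be a monotone correspondence on that space, with closed graph and nonempty values in $Z$. For $\xi_0\sim N(0,I)$ and $\varepsilon>0$,*
$$\mathbb E\operatorname{diam}F\big(B(\xi_0,\varepsilon)\big)\le C\varepsilon\,w(Z).$$

*Proof.* Fix a Borel selection of $F$, and let $F_r$ be its convolution with $N(0,r^2I)$. This map is smooth, monotone and $Z$-valued, with bounded derivatives. In Steps 1 and 2, hold $\xi_0$ fixed, let $\xi$ be standard normal, and put
$$G(y)=F_\varepsilon(\xi_0+\varepsilon y),\qquad \bar G(y)=\mathbb EG(y+\xi),\qquad J=\nabla\bar G,\qquad \tau=\mathbb E\operatorname{div}G(3\xi).$$

**Step 1. Comparing scales.** For $|y|\le2$ and every unit vector $\mathbf e$,
$$\mathbb E\big[(1+|\mathbf e'\xi|)\operatorname{div}G(y+\xi)\big]\le C\tau.\tag{A.7}$$
To see this, choose orthonormal coordinates in which $y$ and $\mathbf e$ involve at most the first two. Let $\Sigma$ be diagonal, with $\sigma_j=2$ on those coordinates and $\sigma_j=1$ on the rest. Since $\operatorname{div}G\ge0$, a comparison of Gaussian densities in at most two dimensions bounds the left side of (A.7) by $C\,\mathbb E\operatorname{div}G(\Sigma\xi)$.

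Monotonicity gives $\mathbb E(G(3\xi)-G(\Sigma\xi))'(3\xi-\Sigma\xi)\ge0$. After Gaussian integration by parts, this reads
$$\sum_j(3-\sigma_j)\sigma_j\,\mathbb E\partial_jG_j(\Sigma\xi)\le3\sum_j(3-\sigma_j)\,\mathbb E\partial_jG_j(3\xi).$$
Here $(3-\sigma_j)\sigma_j=2$ and every $\partial_jG_j\ge0$. So $\mathbb E\operatorname{div}G(\Sigma\xi)\le3\tau$, which proves (A.7).

**Step 2. A local bound.** Integration by parts gives $\partial_{\mathbf e}J^+(y)=\mathbb E[(\mathbf e'\xi)(\nabla G)^+(y+\xi)]$. By (A.7), the quantities $\operatorname{div}\bar G$, $\|J^+\|$ and $\|\partial_{\mathbf e}J^+\|$ are all at most $C\tau$ on $B(0,2)$. The classical identity behind Korn's inequality is
$$\mathbf e_1'(\partial_{\mathbf e_3}J^-)\mathbf e_2=\mathbf e_1'(\partial_{\mathbf e_2}J^+)\mathbf e_3-\mathbf e_2'(\partial_{\mathbf e_1}J^+)\mathbf e_3 .$$
It follows that $\|J\|\le\|J^-(0)\|+C\tau$ on $B(0,2)$.

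Let $z_j\in F(\xi_0+\varepsilon y_j)$ with $|y_j|\le1$ for $j=1,2$. Apply monotonicity of $y\mapsto F(\xi_0+\varepsilon y)$ at the points $y_1$ and $y_1+\mathbf e+\sqrt2\xi$, and take expectations:
$$\mathbf e'z_1\le\mathbf e'\bar G(y_1+\mathbf e)+2\operatorname{div}\bar G(y_1+\mathbf e).$$
Add the same inequality for $z_2$ with $-\mathbf e$, and maximize over $\mathbf e$. The result is
$$\operatorname{diam}F(B(\xi_0,\varepsilon))\le C\big(\tau+\|J^-(0)\|\big)=C\varepsilon\Big(\operatorname{div}F_{\sqrt{10}\varepsilon}(\xi_0)+\big\|(\nabla F_{\sqrt2\varepsilon})^-(\xi_0)\big\|\Big).\tag{A.8}$$

**Step 3. Averaging over $\xi_0$.** Let $Q=F_r$ for any $r>0$, and write $w=w(Z)$. Translate $Z$ so that $0\in Z$. Its diameter satisfies $D\le\sqrt{2\pi}\,w$. Put $\phi(y)=y'Q(y)$ and $h(y)=\max_{z\in Z}y'z$. Then $\phi\le h$, $|Q|\le D$, and $h$ is $D$-Lipschitz. All functions below are evaluated at $\xi_0$.

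First, $\mathbb E\operatorname{div}Q=\mathbb E\phi\le w$. Second, since $(\nabla Q)^+\succeq0$, the Frobenius norm of the antisymmetric part satisfies
$$\|(\nabla Q)^-\|_F^2\le(\operatorname{div}Q)^2-\operatorname{tr}\big((\nabla Q)^2\big)=\operatorname{div}\big(Q\operatorname{div}Q-(\nabla Q)Q\big).$$
Integrate by parts, using $y'(\nabla Q)Q=\nabla\phi'Q-|Q|^2$ and $\mathbb E\nabla\phi'Q=\mathbb E\phi^2-\mathbb E\phi\operatorname{div}Q$:
$$\mathbb E\|(\nabla Q)^-\|_F^2\le2\,\mathbb E\phi\operatorname{div}Q-\mathbb E\phi^2+\mathbb E|Q|^2 .$$
Because $\operatorname{div}Q\ge0$,
$$\mathbb E\phi\operatorname{div}Q\le\mathbb Eh\operatorname{div}Q=\mathbb Eh\phi-\mathbb E\nabla h'Q\le\mathbb Eh\phi+D^2 .$$
Now use $2h\phi-\phi^2\le h^2$ and the Gaussian Poincaré inequality:
$$\mathbb E\|(\nabla Q)^-\|_F^2\le\mathbb Eh^2+3D^2\le w^2+4D^2\le(1+8\pi)w^2 .$$
Taking expectations in (A.8) completes the proof. ∎

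*Proof of Theorem 4.1.* Condition on $\bar s_X=\bar s$, and define
$$F(y_1,y_2)=\mathrm{Sad}\big(\bar s-\sigma y_1't+\sigma y_2'\kappa\big).$$
Adding saddle inequalities as in (A.3) shows that $F$ is monotone. Let $\xi_0$ be $\xi(X)$ with the sign of its first block reversed, so that $\xi_0\sim N(0,I)$.

Suppose $\widehat z\in\mathrm{Sad}(s_X+u)$, where $u$ is $\rho$-Lipschitz. Then
$$s_X(t,\widehat\kappa)-s_X(\widehat t,\widehat\kappa)+\max_{|a|\le\rho}a'(t-\widehat t)\ge0\quad\text{for all }t\in T .$$
By the minimax theorem, a single vector $a$ works for all $t$. The same argument applies to $\widehat\kappa$. Thus $\widehat z\in F(B(\xi_0,\sqrt2\rho/\sigma))$. Since $d(z,z')\le|z-z'|$, Lemma A.3 gives the result. ∎

*Proof of Theorem 4.2.* Condition on $(A,\bar q,\bar b)$. Put
$$L=\log\big((p+k)/\rho\big),\qquad \eta=\frac1{e(2\sqrt L+1)} .$$
The event $\mathcal E=\{\max_j|\xi_j|\le2\sqrt L\}$ fails with probability at most $\rho$. If $\rho>\sigma\eta/8$, the claimed bound exceeds $6$ for a suitable $C$. So assume $\rho\le\sigma\eta/8$.

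**Step 1. Few coordinates are nearly maximal.** Fix numbers $c_j$ and an integer $\nu\ge1$. I claim that
$$\Pr\big(\mathcal E\text{ holds and more than }\nu\text{ of the }c_j+\xi_j\text{ are within }\eta\text{ of their maximum}\big)\le e^{-\nu}.\tag{A.9}$$
Condition on which indices give the $\nu$ largest values, and on all remaining values, whose maximum is $y$. The top $\nu$ variables are then independent, each conditioned to exceed $y$. The event in (A.9) requires all of them to be at most $y+\eta$.

If $y-c_j>2\sqrt L$ for one of these indices, $\mathcal E$ is impossible. Otherwise each variable is at most $y+\eta$ with conditional probability at most $\eta(2\sqrt L+1)=1/e$. For a threshold $x=y-c_j\ge0$, this uses the bound $x+1$ on the normal hazard rate. For $x<0$, the conditional density is at most one. This proves (A.9), and the same bound holds for minima.

**Step 2. Uniformity over the other argument.** Given $\kappa\in\mathcal K$, average $r$ independent random vertices of $\mathcal K$ with mean $\kappa$. By the sub-Gaussian maximal inequality, some such average $\widetilde\kappa$ satisfies
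$$|A'(\kappa-\widetilde\kappa)|_\infty\le\sqrt{2\log(2p)/r}.$$
For $r=\lceil32\log(2(p+k))/(\sigma\eta)^2\rceil$, the right side is at most $\sigma\eta/4$. There are at most $(k+1)^r$ such averages. The same construction applies to $t\in T$.

Apply (A.9) to each of these averages, with
$$\nu=\lceil r\log(p+k+1)+L\rceil\le CL^3/\sigma^2 .$$
By a union bound, the following two statements hold with probability at least $1-3\rho$.

- For every $\kappa\in\mathcal K$, at most $\nu$ coordinates of $q-A'\kappa$ are within $\sigma\eta/2$ of the smallest.
- For every $t\in T$, at most $\nu$ coordinates of $b-At$ are within $\sigma\eta/2$ of the largest.

**Step 3. Reduction to sparse perturbations.** Work on this event. Let $\widehat z$ be a saddle point for coefficients $(\widehat q,\widehat b,\widehat A)$ that are entrywise within $\rho$ of $(q,b,A)$. The vectors $c=b-A\widehat t$ and $\widehat c=\widehat b-\widehat A\widehat t$ differ by at most $2\rho$ in each coordinate. The set $I=\{i:c_i\ge\max_jc_j-4\rho\}$ has at most $\nu$ elements. It contains every maximal coordinate of $\widehat c$, and therefore the support of $\widehat\kappa$.

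Replace $c_i$ by $\widehat c_i$ for $i\in I$ only. The new vector has the same maximum and the same maximal coordinates as $\widehat c$. So $\widehat\kappa$ is optimal against $\widehat t$ after a shift of $b$ alone, of Euclidean norm at most $2\rho\sqrt\nu$. The same argument applies to $\widehat t$ and $q$.

With $F$ and $\xi_0$ as in the previous proof, it follows that $\widehat z\in F(B(\xi_0,3\rho\sqrt\nu/\sigma))$ and that $\widehat z$ has at most $2\nu$ nonzero coordinates. Any two such points satisfy
$$d(z,z')\le2|z-z'|_1\le4\sqrt\nu\,|z-z'| .$$
Finally, $w(Z)\le C\sqrt L$, and $\omega\le6$ off the event. Lemma A.3 gives
$$M(\rho)\le C\nu\rho\sqrt L/\sigma+18\rho\le C\sigma^{-3}\rho L^{7/2}.\qquad∎$$
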